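\documentclass[9pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\col}[1]{\mathrm{col}\{#1\}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Infinite-Horizon Linear-Quadratic Difference Games: An Exact Condition for Open-Loop Equilibria to Exist Under All Coupled Affine Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which infinite-horizon linear-quadratic difference games have an open-loop generalized Nash equilibrium under every feasible family of coupled affine inequality constraints. The constraints may vary in time and may involve the state and two consecutive controls. The property holds if and only if one linear matrix inequality, built from the dynamics and the costs, is feasible. When the state matrix has no eigenvalue on the unit circle, this means that the game is strongly monotone after the players' costs are rescaled, so Rosen's sufficient condition is also necessary. For a system starting at rest, the value of the associated semidefinite program is exactly the worst-case price of stability. If some subgame is not even weakly monotone for any weights, existence already fails under periodic constraints that hold strictly at the origin. For stable or decoupled dynamics, it then also fails under time-invariant constraints on a state enlarged by a stable filter. As an illustration, we show that a ring of $N\geq3$ vehicles has worst-case price of stability $1/\sin^2(\pi/N)$.
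\end{abstract}

\begin{IEEEkeywords}
Difference games; infinite horizon; generalized Nash equilibrium; monotonicity; linear matrix inequality; price of stability
\end{IEEEkeywords}

\section{Introduction}
In a linear-quadratic (LQ) difference game, several agents steer one linear system and each minimizes its own quadratic cost \cite{Basar,Engwerda}. Actuator limits, safety distances and shared resources add inequalities that tie the agents' choices together. The relevant solution concept is then the generalized Nash equilibrium \cite{Rosen,Kanzow}. In an open-loop generalized Nash equilibrium (OL-GNE), each agent commits to a control sequence at the initial time.

Over a finite horizon, a convex game with feasible and bounded shared constraints always has an equilibrium \cite{Rosen}. This guarantee is lost over an infinite horizon, where an equilibrium must also bring the state to the origin. Without constraints, existence depends on the spectrum of the state--costate system and can fail \cite{Monti,Salizzoni,Okano}. With constraints, finite-horizon equilibria are described by complementarity systems \cite{Reddy,MR}. Conditions of Rosen's type were applied to infinite-horizon games with coupled constraints in \cite{Carlson}. In \cite{Benenati}, an infinite-horizon equilibrium is obtained from a finite-horizon variational inequality whose terminal state lies in an invariant set. Recent solvers for such problems assume that the game is monotone \cite{Baghbadorani,Bemporad}.

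The closest work is that of Mohapatra \cite{Mohapatra}, who raises the problem of finding necessary and sufficient conditions for existence under coupled affine constraints. It is shown there that square-summable solutions of an infinite complementarity system are equilibria, and that they can be sought through a finite complementarity problem whose horizon is not known in advance. These results certify an equilibrium once a solution has been found. They leave open which dynamics and costs guarantee that there is one to find. In particular, it has not been clear whether monotonicity is only a convenient hypothesis or whether such a guarantee requires it.

\textit{Contributions:} We characterize the games for which feasibility of the constraints implies the existence of an OL-GNE. There are three results.

First, an OL-GNE exists under every feasible family of time-varying affine constraints on $(x_k,u_k,u_{k-1})$ if and only if a linear matrix inequality (LMI) is feasible; see Theorem~\ref{th:main}. No stability, stabilizability or spectral assumption is needed. If the state matrix has no eigenvalue on the unit circle, the LMI expresses strong monotonicity with Rosen's weights. The dependence on $u_{k-1}$ can be removed for two broad classes of dynamics; see Corollary~\ref{cor:memoryless}.

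Second, the same LMI measures efficiency. For a system starting at rest, the worst case over all constraints of the ratio between the best equilibrium cost and the optimal cost equals the value of a semidefinite program.

Third, necessity does not depend on irregular constraints. Suppose that some subgame is not weakly monotone for any weights. Then there are strictly feasible periodic constraints under which even approximate equilibria fail to exist; see Theorem~\ref{th:periodic}. If, in addition, the dynamics are stable or decoupled, existence fails in the time-invariant model of \cite{Mohapatra} after a stable filter is appended to the state; see Theorem~\ref{th:invariant}.

The main novelty is necessity. Sufficiency follows the classical variational argument \cite{Rosen,Lions}, extended here to arbitrary state matrices. For necessity we combine the lossless S-procedure for shift-invariant quadratic forms \cite{Megretski} with ideas from the theory of semimonotone matrices \cite{Cottle,CPS}. The outcome resembles the exactness of scaled small-gain tests for time-varying uncertainty \cite{Shamma}, but here the counterexample must be a constraint set that excludes every equilibrium. Our basic inequality is a weighted form of local smoothness \cite{Roughgarden}. Exact efficiency programs for static resource allocation games appear in \cite{Chandan}, and the efficiency of unconstrained LQ differential games is studied in \cite{BasarZhu}.

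Section~\ref{sec:model} describes the model. Section~\ref{sec:existence} proves the necessary and the sufficient conditions, and Section~\ref{sec:LMI} turns them into an LMI. Section~\ref{sec:stationary} treats periodic and time-invariant constraints. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $\mathbb N_0$ for the non-negative integers, $X'$ for the transpose and $X^*$ for the conjugate transpose. The symbols $\col{\cdot}$, $\oplus$ and $\otimes$ denote stacking, block diagonal composition and the Kronecker product. For a vector $v$, $[v]_1$ is its first entry, $|v|$ its Euclidean norm and $|v|_\infty$ its maximum norm. Vector inequalities are entrywise. For a sequence $z=(z_k)_{k\in\mathbb N_0}$, $\|z\|$ is its $\ell^2$ norm, $\hat z(\zeta)=\sum_kz_k\zeta^k$ is its transform, and $\tau^tz$ is $z$ delayed by $t$ stages and padded with zeros.

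\section{Difference Games and Families of Coupled Constraints}\label{sec:model}
Let $\N=\{1,\dots,N\}$ be the set of players. Player $i$ chooses $u^i_k\in\R^{m_i}$ at stage $k\in\mathbb N_0$, and $u_k=\col{u^i_k}_{i=1}^N\in\R^m$. The state $x_k\in\R^n$ and the costs are given by
\begin{subequations}\label{eq:game}
\begin{align}
x_{k+1}&=Ax_k+\sum_{j\in\N}B^ju^j_k,\label{eq:dyn}\\
J^i&=\tfrac12\sum_{k=0}^\infty\Big(x_k'Q^ix_k+\sum_{j\in\N}u_k^{j\prime}R^{ij}u^j_k\Big).
\end{align}
\end{subequations}
The following assumption is in force throughout.
\begin{assumption}
All $Q^i$ and $R^{ij}$ are symmetric, $Q^i\succeq0$ and $R^{ii}\succ0$.
\end{assumption}
A \emph{constraint family} consists of initial data $(x_0,u_{-1})$ and, at each stage, finitely many inequalities
\begin{equation}\label{eq:con}
\bar M_kx_k+\bar N_ku_k+\bar L_ku_{k-1}+r_k\geq0,\qquad k\in\mathbb N_0.
\end{equation}
The term in $u_{k-1}$ allows ramp limits. The family is \emph{private} if each row involves only $u^i_k$ and $u^i_{k-1}$ for a single player $i$.

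A \emph{trajectory} is a square-summable sequence $z_k=\col{x_k,u_k}$ that satisfies \eqref{eq:dyn}. We write $x_k(z)$ and $u^i_k(z)$ for its components. A trajectory is \emph{feasible} if it starts at the given $x_0$ and satisfies \eqref{eq:con}. A constraint family is feasible if it has a feasible trajectory.

\begin{definition}\label{def:GNE}
A feasible trajectory $z^\star$ is an OL-GNE if, for each $i\in\N$, $J^i(z^\star)\leq J^i(z)$ for every feasible $z$ in which the other players use the same controls as in $z^\star$.
\end{definition}

\begin{remark}
The model of \cite{Mohapatra} has constant coefficients and $\bar L_k=0$. Admissibility there means square-summable controls, finite cost and $x_k\to0$, and deviations must respect all constraints. Under the detectability of $(A,Q^i)$ assumed there, admissible states are square-summable; see the proof of \cite[Lemma~4]{Mohapatra}. The two definitions of equilibrium then agree. The term in $u_{k-1}$ can always be absorbed by appending $u_{k-1}$ to the state.
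\end{remark}

Put $\Theta^i=Q^i\oplus R^{i1}\oplus\dots\oplus R^{iN}$. To measure efficiency, fix a matrix $\Theta\succ0$ and define the social cost
\[
W(z)=\sum_{k=0}^\infty z_k'\Theta z_k.
\]
One may take $W=\sum_iJ^i$ if $\sum_i\Theta^i\succ0$. For questions of existence alone, one may take $\Theta=I$.

\begin{definition}
The \emph{worst-case price of stability} is the infimum of the numbers $\rho>0$ with the following property: every feasible constraint family with $x_0=0$ has an OL-GNE $z^\star$ such that $W(z^\star)\leq\rho W(z)$ for all feasible $z$. It is $\infty$ if there is no such $\rho$.
\end{definition}

\section{Existence of Open-Loop Generalized Nash Equilibria}\label{sec:existence}
Let $\cT$ be the Hilbert space of all trajectories, and let $\cT_0$ be the subspace on which $x_0=0$. Let $\cH^i\subset\cT_0$ consist of the trajectories in which only player $i$ has nonzero controls. For $z\in\cT$ and $w\in\cH^i$, put
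\[
a_i(z,w)=\sum_{k=0}^\infty z_k'\Theta^iw_k .
\]
Then
\begin{equation}\label{eq:expand}
J^i(z+w)=J^i(z)+a_i(z,w)+\tfrac12a_i(w,w),
\end{equation}
and $a_i(w,w)>0$ for $w\neq0$. The feasible set is convex, so a feasible $z$ is an OL-GNE if and only if, for each $i$,
\begin{equation}\label{eq:FOC}
a_i(z,w)\geq0\quad\text{whenever $w\in\cH^i$ and $z+w$ is feasible.}
\end{equation}

A \emph{loop} of player $i$ is a finitely supported element of $\cH^i$. Let $\cL^i$ be the space of these loops and let $\cL=\cL^1+\dots+\cL^N$. The controls determine the summands, so each $w\in\cL$ has a unique decomposition $w=\sum_iw^i$ with $w^i\in\cL^i$. Let $\cL^i_T$ consist of the loops whose controls vanish for $k\geq T$. We call $w\in\cL^i_T$ \emph{regular} if $[u^i_k(w)]_1\neq0$ for all $0\leq k<T$.

A \emph{stage-additive form} on $\cL\times\cL$ is a function
\[
\sigma(z,w)=\sum_{k=0}^\infty q(z^1_k,\dots,z^N_k,w^1_k,\dots,w^N_k),
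\]
where $q$ is a real quadratic form. We extend $q$ to complex arguments as a Hermitian form. Define
\begin{align*}
\mathbb T_A&=\{\zeta\in\C:|\zeta|=1,\ \det(I-\zeta A)\neq0\},\\
G_i(\zeta)&=\zeta(I-\zeta A)^{-1}B^i,\qquad G=[G_1\ \cdots\ G_N].
\end{align*}

Let $\cR^i$ be the reachable subspace of $(A,B^i)$, and fix $F^i$ such that $A+B^iF^i$ is nilpotent on $\cR^i$. To $w\in\cH^i$ we associate its \emph{generator}
\begin{equation}\label{eq:gen}
e^i_k=u^i_k(w)-F^ix_k(w).
\end{equation}
This is a bounded bijection from $\cH^i$ onto $\ell^2(\R^{m_i})$. By nilpotency, its inverse is a convolution with a finitely supported kernel. Loops therefore correspond to finitely supported generators.

\begin{lemma}\label{lem:loops}
\begin{enumerate}[label=(\roman*)]
\item $\cL^i$ is dense in $\cH^i$.
\item Every $w\in\cL^i_T$ satisfies $A^nx_T(w)=0$ and vanishes for $k\geq T+n$. If $T\geq2n$, the regular loops are dense in $\cL^i_T$.
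\item A stage-additive form is non-positive on $\cL\times\cL$ if and only if, for every $\zeta\in\mathbb T_A$, $q$ is non-positive when each argument belonging to player $i$ consists of a control in $\C^{m_i}$, zero controls of the other players, and the state obtained by applying $G_i(\zeta)$ to that control.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Truncate the generator.

(ii) We have $A^jx_T(w)=0$ for large $j$, and hence for $j=n$. The polynomial $\det(I-\zeta A)$ has constant term $1$ and some degree $n_1\leq n$. Its coefficients, used as the first control entry, produce a loop, because $\det(I-\zeta A)G_i(\zeta)$ is a polynomial. Given $k<T$, delay this loop by $k$ if $k<T-n_1$, and by $k-n_1$ otherwise. The result lies in $\cL^i_T$ and has $[u^i_k]_1\neq0$. Thus the non-regular loops form a finite union of proper subspaces.

(iii) Stack all generators into $e$. By Parseval's identity, $\sigma$ is the mean of $\hat e^*\Psi\hat e$ over the unit circle, where $\Psi$ is a Hermitian Laurent polynomial with real coefficients. Non-positivity for real polynomials $\hat e$ extends to complex ones by separating real and imaginary parts. It extends to trigonometric polynomials by shifting, and to $L^2$ by density. It is therefore equivalent to $\Psi\preceq0$ on the circle, or on its dense subset $\mathbb T_A$. At $\zeta\in\mathbb T_A$, the state is $G_i(\zeta)$ times the control, and the map from generator to control has the inverse $I-F^iG_i(\zeta)$. This proves the claim.
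\end{proof}

The condition that governs existence is the following.
\begin{definition}
A pair $(\rho,d)\in\R\times\R^N_+$ is a \emph{certificate} if
\begin{equation}\label{eq:cert}
W(z)+\sum_{i\in\N}d_i\,a_i(z,w^i)\leq\rho\,W(z+w),\quad\forall z,w\in\cL.
\end{equation}
We let $\rho^\star$ be the infimum of $\rho$ over all certificates, with $\rho^\star=\infty$ if there is none.
\end{definition}
Taking $w=0$ shows that $\rho^\star\geq1$. Let $D=\oplus_id_iI_{m_i}$ and $\Phi=\col{G,I}^*\,\Theta\,\col{G,I}$. Let $\Pi$ be the transfer matrix of the pseudo-gradient of the game, with blocks
\[
\Pi_{ii}=R^{ii}+G_i^*Q^iG_i,\qquad\Pi_{ij}=G_i^*Q^iG_j\quad(j\neq i).
\]
By Lemma~\ref{lem:loops}(iii), \eqref{eq:cert} holds if and only if, on $\mathbb T_A$,
\begin{equation}\label{eq:freq}
u^*\Phi u+\re v^*D\Pi u\leq\rho\,(u+v)^*\Phi(u+v),\quad\forall u,v\in\C^m.
\end{equation}

\subsection{Necessary Conditions}
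We first construct constraints on a finite window under which every equilibrium is expensive although some feasible trajectory is cheap. A sequence of such windows then excludes all equilibria. The construction uses three lemmas. The first is the argument of \cite{Megretski}.

\begin{lemma}\label{lem:S}
Let $\sigma_1,\dots,\sigma_p$ be stage-additive forms. Either they are all positive at some point of $\cL\times\cL$, or there is a nonzero $d\in\R^p_+$ with $\sum_jd_j\sigma_j\leq0$ on $\cL\times\cL$.
\end{lemma}
\begin{proof}
The range of $(\sigma_1,\dots,\sigma_p)$ is a cone. It is closed under addition, since one pair can be delayed beyond the supports of all components of another and then added to it. If this convex cone misses the open positive orthant, a separating hyperplane gives $d$.
\end{proof}

Call $w\in\cL\setminus\{0\}$ \emph{escalating} if $a_i(w,w^i)<0$ for every $i$ with $w^i\neq0$. At such a $w$, every participating player gains by slightly enlarging its own loop. The next lemma is a form of the known fact that semimonotonicity is preserved by transposition \cite{CPS}.

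\begin{lemma}\label{lem:Ville}
If there is an escalating element of $\cL$, then there are a nonempty set $\sS\subset\N$, nonzero loops $w^i\in\cL^i$ for $i\in\sS$, and weights $\theta_i\geq0$ with $\sum_{i\in\sS}\theta_i=1$, such that
\begin{equation}\label{eq:Ville}
\kappa_j:=-\sum_{i\in\sS}\theta_i\,a_i(w^j,w^i)>0,\qquad\forall j\in\sS.
\end{equation}
\end{lemma}
\begin{proof}
Let $w$ be escalating. For a nonempty set $\sS$ of players with $w^i\neq0$, let $\Gamma_{\sS}=[a_i(w^j,w^i)]_{i,j\in\sS}$. Choose $\sS$ minimal such that $\Gamma_{\sS}\alpha<0$ for some $\alpha\geq0$. Such a set exists because $w$ is escalating. By minimality, every such $\alpha$ is strictly positive.

Suppose that $\Gamma_{\sS}\beta\geq0$ for some nonzero $\beta\geq0$. Let $t$ be the largest number with $\alpha-t\beta\geq0$. This vector has a zero entry and satisfies $\Gamma_{\sS}(\alpha-t\beta)<0$, a contradiction. So no such $\beta$ exists. Ville's theorem of the alternative now gives $\theta\geq0$ with $\theta'\Gamma_{\sS}<0$, and we normalize $\theta$.
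\end{proof}

Given $y\in\cL$ and loops $w^i\in\cL^i$, $i\in\sS$, consider the \emph{box}
\begin{equation}\label{eq:box}
z(\alpha)=y+\sum_{i\in\sS}\alpha_iw^i,\qquad\alpha\in[0,1]^{\sS}.
\end{equation}
We call $\alpha$ a \emph{box equilibrium} if, for each $i\in\sS$, the number $a_i(z(\alpha),w^i)$ is non-negative when $\alpha_i<1$ and non-positive when $\alpha_i>0$.

\begin{lemma}\label{lem:box}
Let $0<\rho<\rho^\star$. There is a box such that
\begin{enumerate}[label=(\roman*)]
\item $W(z(\alpha))<1/\rho$ for some $\alpha\in[0,1]^{\sS}$;
\item $W(z(\alpha))\geq1$ for every box equilibrium $\alpha$.
\end{enumerate}
Both properties persist under sufficiently small perturbations of the $w^i$ within $\cL^i$.
\end{lemma}
\begin{proof}
\textbf{Case 1:} There is an escalating element. Take $\sS$, $w^i$ and $\theta$ from Lemma~\ref{lem:Ville}. Scale the loops by a common factor so that $\lambda_{\min}(\Theta)\|u^i(w^i)\|^2\geq1$ for all $i\in\sS$. Let $y=\eta\sum_jw^j$, with $\eta>0$ so small that $W(y)<1/\rho$. This gives (i). By \eqref{eq:Ville},
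\[
\sum_{i\in\sS}\theta_i\,a_i(z(\alpha),w^i)=-\sum_{j\in\sS}(\eta+\alpha_j)\kappa_j<0
\]
on the whole box. Every box equilibrium therefore has $\alpha_i=1$ for some $i$. That player's control is $(1+\eta)u^i(w^i)$, so $W(z(\alpha))>1$. These strict inequalities are uniform in $\alpha$ and survive small perturbations.

\textbf{Case 2:} There is no escalating element. Apply Lemma~\ref{lem:S} to
\[
\sigma_0(y,w)=W(y)-\rho W(y+w),\quad\sigma_i(y,w)=a_i(y,w^i),\ i\in\N.
\]
Suppose that $\sum_{j=0}^Nd_j\sigma_j\leq0$ for a nonzero vector of non-negative weights. If $y=w$ is a sum of nonzero loops with disjoint supports, one for each player, then $\sigma_1,\dots,\sigma_N$ are all positive. Hence $d_0>0$. Dividing by $d_0$ gives a certificate, contrary to $\rho<\rho^\star$.

So there are $y,w\in\cL$, scaled to have $W(y)=1$, with
\begin{equation}\label{eq:strict}
W(y+w)<1/\rho,\qquad a_i(y,w^i)>0\quad(i\in\N).
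\end{equation}
Take $\sS=\N$. The first inequality gives (i). Suppose that $\alpha\neq0$ is a box equilibrium, and put $v=\sum_j\alpha_jw^j$. For every $i$ with $\alpha_i>0$,
\[
a_i(v,v^i)=\alpha_i\big(a_i(z(\alpha),w^i)-a_i(y,w^i)\big)<0.
\]
Then $v$ is escalating, a contradiction. Thus $\alpha=0$ is the only box equilibrium, and (ii) holds. The argument uses only the strict inequalities \eqref{eq:strict}, which survive small perturbations.
\end{proof}

\begin{theorem}\label{th:nec}
\begin{enumerate}[label=(\roman*)]
\item If $0<\rho<\rho^\star$, there are a private constraint family with $x_0=0$ and a feasible trajectory $z$ such that every OL-GNE $z^\star$ satisfies $W(z^\star)>\rho W(z)$.
\item If there is no certificate, there is a feasible private constraint family with $x_0=0$ that has no OL-GNE.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1:} We describe the box of Lemma~\ref{lem:box} by private constraints. Choose $T\geq2n$ such that all $y^i$ and $w^i$ lie in $\cL^i_T$. By Lemma~\ref{lem:loops}(ii), we may assume that the $w^i$ are regular. For $i\in\sS$ and $0\leq k<T$, define an affine function of $u^i_k$ by
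\[
\alpha^i_k=[u^i_k-u^i_k(y)]_1\big/[u^i_k(w^i)]_1,
\]
and impose
\begin{equation}\label{eq:window}
\begin{aligned}
&u^i_k=u^i_k(y)+\alpha^i_k\,u^i_k(w^i),\qquad0\leq\alpha^i_k\leq1,\\
&\alpha^i_k=\alpha^i_{k-1}\quad\text{if }k\geq1.
\end{aligned}
\end{equation}
For all other pairs $(i,k)$ with $k<T+n$, impose $u^i_k=u^i_k(y)$. Each equality is a pair of inequalities. Starting from $x_0=0$, the solutions on the window $0\leq k<T+n$ are exactly the trajectories \eqref{eq:box}. They all have $u_{T+n-1}=0$ and $x_{T+n}=0$.

\textbf{Step 2:} For (i), impose $u_k=0$ after the window. By \eqref{eq:FOC}, every OL-GNE is a box equilibrium, and Lemma~\ref{lem:box} applies.

\textbf{Step 3:} For (ii), we have $\rho^\star=\infty$. Construct a window for each $\rho=2^l$, $l\geq1$, and place these windows consecutively. The state is zero at the start of each window, and no row links two windows. In window $l$, choose a point of the box with social cost below $2^{-l}$. Since $\Theta\succ0$, the concatenation is square-summable, so the family is feasible.

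Suppose that $z^\star$ is an OL-GNE. A player can change its amplitude $\alpha_i$ in one window without affecting any other window. By \eqref{eq:FOC}, $z^\star$ is a box equilibrium in every window. Each window then contributes at least $1$ to $W(z^\star)$, which contradicts $z^\star\in\ell^2$.
\end{proof}

\begin{remark}\label{rem:clock}
The family in part (i) can be made time-invariant with $r>0$. Append to the state both $u_{k-1}$, with $u_{-1}=0$, and an uncontrolled nilpotent shift register whose entry $c^j_k$, $0\leq j<T+n$, equals $1$ if $k=j$ and $0$ otherwise. These states carry no cost. Replace each row $\ell(u_{j-1},u_j)+r\geq0$ of stage $j$ of the window, where $\ell$ is linear, by
\[
\ell(u_{k-1},u_k)+(r-\bar r)c^j_k+\bar r\geq0,\qquad k\in\mathbb N_0.
\]
Here $\bar r>0$ exceeds the values of all $|\ell|$ at all stages of all trajectories of the box. Impose nothing else. Every $z(\alpha)$ is feasible, every feasible trajectory equals some $z(\alpha)$ on the window, and $\alpha$ can be changed without affecting later stages. So the conclusion of (i) still holds.
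\end{remark}

The term in $u_{k-1}$ serves only to remember the amplitudes. Often the state itself can do this.

\begin{corollary}\label{cor:memoryless}
Suppose that either (a) $N\leq n$ and every pair $(A,B^i)$ is controllable, or (b) the subspaces $\cR^1,\dots,\cR^N$ are nonzero and linearly independent. Then Theorem~\ref{th:nec} also holds with ``private'' replaced by the requirement that $\bar L_k=0$ for all $k$.
\end{corollary}
\begin{proof}
Only Step 1 changes. After a delay, assume that $y$ and all $w^i$ are supported in $[Nn,T-Nn]$ for some $T\geq2Nn$. Put $k_i=(i-1)n$ and $l_i=T-k_i$. Let $\mathcal M^i$ be the finite-dimensional space of loops of player $i$ with controls supported in $[k_i,l_i]$ and states supported in $(k_i,l_i]$. It contains $w^i$. Call $i\in\sS$ \emph{active} at $k$ if $k_i<k\leq l_i$.

We claim that, for each $k$, some choice of loops in the $\mathcal M^i$ gives the active players linearly independent states at stage $k$. The loop generated by a single impulse $e^i_0$ with $B^ie^i_0\neq0$ is supported in $[0,p]$ and has nonzero states at stages $1,\dots,p$, for some $1\leq p\leq n$. By delaying it, an active player can make its state at $k$ nonzero. This proves the claim in case (b). In case (a), player $i$ can give that state any value if $k_i+n\leq k\leq l_i-n$. At each $k$, at most one active player is outside this range. The claim follows because $N\leq n$.

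Independence at stage $k$ is the non-vanishing of a Gram determinant, which is thus a nonzero polynomial on $\prod_i\mathcal M^i$. A small perturbation of the $w^i$ achieves it at all $k$ simultaneously. Along \eqref{eq:box}, the amplitude $\alpha_i$ of each active player is then an affine function of $x_k$. For an active player, impose $u^i_k=u^i_k(y)+\alpha_iu^i_k(w^i)$ with $\alpha_i$ replaced by this function. At $k=k_i$, require $u^i_k$ to lie in the segment obtained as $\alpha_i$ ranges over $[0,1]$. In all other cases impose $u^i_k=u^i_k(y)$. By induction on $k$, the solutions on $[0,T]$ are exactly \eqref{eq:box}, and $x_{T+1}=0$.
\end{proof}

\subsection{Sufficient Conditions}
Given a certificate $(\rho,d)$, define
\[
b(z,w)=\sum_{i\in\N}d_i\,a_i(z,w^i),\qquad z\in\cT,\ w\in\cL.
\]
Let $\cH$ be the closure of $\cL$ in $\cT_0$. If $A$ has eigenvalues on the unit circle, the maps $w\mapsto w^i$ can be unbounded. The next lemma shows that $b$ is nevertheless continuous.

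\begin{lemma}\label{lem:b}
Let $(\rho,d)$ be a certificate. Then $d>0$. For each $z\in\cT$, $b(z,\cdot)$ extends continuously to $\cH$, and $b(z,w)=d_ia_i(z,w)$ for $w\in\cH^i$. The extension is a bounded bilinear form on $\cT_0\times\cH$, where it satisfies
\begin{equation}\label{eq:ext}
W(z)+b(z,w)\leq\rho W(z+w).
\end{equation}
In particular, $b(w,w)\geq W(w)$ on $\cH$.
\end{lemma}
\begin{proof}
Taking $z=-w\in\cL^i\setminus\{0\}$ in \eqref{eq:cert} gives $d_i>0$. For $z\in\cT_0$, the transforms satisfy $\hat x=G\hat u$ almost everywhere on the circle. Integrating \eqref{eq:freq} therefore gives \eqref{eq:ext} on $\cT_0\times\cL$. It follows that $|b(z,w)|\leq4\rho\lambda_{\max}(\Theta)$ when $\|z\|,\|w\|\leq1$. So $b$ and \eqref{eq:ext} extend to $\cT_0\times\cH$. The last assertion is \eqref{eq:ext} with $z=-w$.

Now let $z\in\cT$ be arbitrary. Modulo $\cR=\sum_i\cR^i$, its state evolves autonomously and tends to zero, so it does so exponentially. A joint feedback that makes the dynamics nilpotent on $\cR$ therefore produces an exponentially decaying trajectory $z^0$ with the same initial state. Since $z-z^0\in\cT_0$, it remains to bound $b(z^0,\cdot)$.

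Let $w\in\cL$, and split $x_k(w^i)$ along the spectral subspaces of $A$ for $|\lambda|\leq1$ and $|\lambda|>1$. Solve for the first part forward from $x_0(w^i)=0$, and for the second backward from a stage at which the loop has ended. This gives
\[
|w^i_k|\leq C(1+k)^n\|u^i(w)\|\leq C(1+k)^n\|w\|,
\]
with $C$ independent of $w$ and $k$. As $z^0$ decays exponentially, $b(z^0,\cdot)$ is bounded. Finally, the identity $b(z,w)=d_ia_i(z,w)$ passes from $\cL^i$ to $\cH^i$ by Lemma~\ref{lem:loops}(i).
\end{proof}

\begin{theorem}\label{th:suf}
Let $(\rho,d)$ be a certificate. Then every feasible constraint family has an OL-GNE. If $x_0=0$, some OL-GNE $z^\star$ satisfies $W(z^\star)\leq\rho W(z)$ for all feasible $z$. The same holds when the feasible set is any nonempty closed convex set of trajectories with a common initial state.
\end{theorem}
\begin{proof}
Let $\bar z$ minimize $W$ over the feasible set. It exists because the set is closed and convex and $W^{1/2}$ is an equivalent Hilbert norm. The set $\mathcal K=\{w\in\cH:\bar z+w\text{ is feasible}\}$ is closed and convex and contains $0$.

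We use Stampacchia's theorem \cite{Lions}: if $b$ is a bounded coercive bilinear form on a Hilbert space, $f$ is a bounded linear functional, and $\mathcal K$ is nonempty, closed and convex, then some $w^\star\in\mathcal K$ satisfies $b(w^\star,w-w^\star)+f(w-w^\star)\geq0$ for all $w\in\mathcal K$. By Lemma~\ref{lem:b}, it applies with $f=b(\bar z,\cdot)$. With $z^\star=\bar z+w^\star$, we obtain
\begin{equation}\label{eq:VI}
b(z^\star,w-w^\star)\geq0,\qquad\forall w\in\mathcal K.
\end{equation}
If $h\in\cH^i$ and $z^\star+h$ is feasible, then $w^\star+h\in\mathcal K$, so $d_ia_i(z^\star,h)\geq0$. Since $d_i>0$, \eqref{eq:FOC} holds and $z^\star$ is an OL-GNE.

If $x_0=0$, take $w=0$ in \eqref{eq:VI}. Together with \eqref{eq:ext}, this gives
\[
W(z^\star)\leq W(z^\star)+b(z^\star,-w^\star)\leq\rho W(\bar z).\qedhere
\]
\end{proof}

\section{Reformulation as a Linear Matrix Inequality}\label{sec:LMI}
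We now express \eqref{eq:cert} in terms of finitely many unknowns. Let the columns of $V^i$ be an orthonormal basis of $\cR^i$, and put
\[
\mathsf A=\oplus_iV^{i\prime}AV^i,\qquad\mathsf B=\oplus_iV^{i\prime}B^i.
\]
The pair $(\mathsf A,\mathsf B)$ is controllable and has order at most $Nn$. For $\xi=\col{\xi^i}_{i=1}^N$, define the matrix $E^i$ by
\[
E^i\col{\xi,u}=\col{V^i\xi^i,0,\dots,u^i,\dots,0}.
\]
Let $E=\sum_iE^i$, and set
\begin{gather*}
\Omega=E'\Theta E,\qquad\Lambda(d)=\tfrac12\sum_{i\in\N}d_iE'\Theta^iE^i,\\
U_1=I_2\otimes[\mathsf A\ \ \mathsf B],\qquad U_0=I_2\otimes[I\ \ 0].
\end{gather*}
Consider the following LMI in $\rho\in\R$, $d\in\R^N_+$ and $P=P'$:
\begin{equation}\label{eq:LMI}
\begin{bmatrix}(1-\rho)\Omega&\Lambda(d)-\rho\Omega\\ \Lambda(d)'-\rho\Omega&-\rho\Omega\end{bmatrix}+U_1'PU_1-U_0'PU_0\preceq0.
\end{equation}
Its order is at most $2(Nn+m)$. It involves no constraint, initial state or horizon.

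\begin{theorem}\label{th:main}
For the game \eqref{eq:game}, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every feasible constraint family \eqref{eq:con} has an OL-GNE.
\item Every feasible private constraint family has an OL-GNE.
\item The LMI \eqref{eq:LMI} is feasible.
\end{enumerate}
If $A$ has no eigenvalue on the unit circle, they are also equivalent to:
\begin{enumerate}[label=(\roman*),start=4]
\item There is $d>0$ with $D\Pi(\zeta)+\Pi(\zeta)^*D\succ0$ for all $|\zeta|=1$.
\end{enumerate}
Under either hypothesis of Corollary~\ref{cor:memoryless}, statement (i) may be restricted to families with $\bar L_k=0$. In all cases, the worst-case price of stability equals
\begin{equation}\label{eq:SDP}
\rho^\star=\inf\{\rho:\eqref{eq:LMI}\text{ holds for some }d\geq0,\ P=P'\}.
\end{equation}
\end{theorem}
\begin{proof}
We use the Kalman--Yakubovich--Popov lemma in the following form \cite{Rantzer}. Let $(A_0,B_0)$ be controllable, let $A_0$ have no eigenvalue on the unit circle, and let $X=X'$. Put $H(\zeta)=\col{(\zeta I-A_0)^{-1}B_0,I}$. Then $H^*XH\preceq0$ on the unit circle if and only if, for some $P=P'$,
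\[
X+[A_0\ B_0]'P[A_0\ B_0]-[I\ 0]'P[I\ 0]\preceq0.
\]

Elements of $\cL$ correspond to finitely supported solutions of $\xi_{k+1}=\mathsf A\xi_k+\mathsf Bu_k$ with $\xi_0=0$. On two copies of this system, the first matrix in \eqref{eq:LMI} is the stage form of the left side of \eqref{eq:cert} minus its right side. The substitution $u^i=F^iV^i\xi^i+e^i$ acts on \eqref{eq:LMI} by congruence, preserves controllability and makes the state matrix nilpotent. The resulting frequency inequality is the condition $\Psi\preceq0$ in the proof of Lemma~\ref{lem:loops}(iii). Hence $(\rho,d)$ is a certificate if and only if \eqref{eq:LMI} holds for some $P$. This proves the identity in \eqref{eq:SDP}.

Theorem~\ref{th:suf} now gives (iii)$\Rightarrow$(i). The implication (i)$\Rightarrow$(ii) is trivial, and Theorem~\ref{th:nec}(ii) gives (ii)$\Rightarrow$(iii). Corollary~\ref{cor:memoryless} gives the statement about $\bar L_k=0$. The price of stability is at most $\rho^\star$ by Theorem~\ref{th:suf}, and at least $\rho^\star$ by Theorem~\ref{th:nec}(i).

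Finally, let $A$ have no eigenvalue on the unit circle. Then $\Pi$ and $\Phi\succ0$ are continuous on the whole circle. Taking $v=-u$ in \eqref{eq:freq} gives (iii)$\Rightarrow$(iv). Given (iv), scale $d$ so that $\re u^*D\Pi u\geq2u^*\Phi u$. The left side of \eqref{eq:freq} is then at most $-u^*\Phi u+C|u||u+v|$ for a constant $C$. By Young's inequality, \eqref{eq:freq} holds for large $\rho$.
\end{proof}

\begin{remark}
If $A$ is Schur stable, existence under all constraints forces uniqueness under private ones. Indeed, let $z$ and $\tilde z$ be two equilibria of a private family. Then $w=\tilde z-z=\sum_iw^i$ with $w^i\in\cH^i$, and both $z+w^i$ and $\tilde z-w^i$ are feasible. By \eqref{eq:FOC}, $a_i(w,w^i)\leq0$ for all $i$. Hence $W(w)\leq b(w,w)\leq0$.
\end{remark}

\section{Periodic and Time-Invariant Constraints}\label{sec:stationary}
The family in Theorem~\ref{th:nec}(ii) is aperiodic and contains equalities. When monotonicity fails strictly, much more regular constraints suffice. For $\sS\subset\N$, let $\Pi_{\sS}$ and $D_{\sS}$ be the principal submatrices belonging to the players in $\sS$.

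\begin{definition}\label{def:snm}
The game is \emph{strictly non-monotone} if, for some nonempty $\sS\subset\N$, there is no nonzero $d\in\R^{\sS}_+$ such that $D_{\sS}\Pi_{\sS}+\Pi_{\sS}^*D_{\sS}\succeq0$ on $\mathbb T_A$.
\end{definition}

\begin{lemma}\label{lem:boundary}
\begin{enumerate}[label=(\roman*)]
\item For a strictly non-monotone game, the conclusion of Lemma~\ref{lem:Ville} holds.
\item Let $A$ have no eigenvalue on the unit circle. If the game is not strictly non-monotone, then replacing every $R^{ii}$ by $R^{ii}+\varepsilon I$ makes \eqref{eq:LMI} feasible, for every $\varepsilon>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply Lemma~\ref{lem:S} to the forms $-\sum_{j\in\sS}a_i(w^j,w^i)$, $i\in\sS$. By Lemma~\ref{lem:loops}(iii), the second alternative is excluded. The first gives an escalating element.

(ii) We show by induction on $|\sS|$ that some positive weights make the Hermitian part of $D_{\sS}(\Pi_{\sS}+\varepsilon I)$ uniformly positive definite. Take nonzero weights satisfying the weak inequality in Definition~\ref{def:snm}, and let $\sS_1$ be their support. For these weights,
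\[
\re u^*D_{\sS}(\Pi_{\sS}+\varepsilon I)u\geq c_1|u_{\sS_1}|^2,\qquad c_1>0.
\]
If $\sS_1=\sS$, we are done. Otherwise, add $\eta$ times the weights supplied by induction for $\sS_2=\sS\setminus\sS_1$. Since $\Pi$ is bounded, they contribute at least $\eta(c_2|u_{\sS_2}|^2-C|u_{\sS_1}||u_{\sS_2}|)$ with $c_2>0$. The sum is positive definite for small $\eta>0$. For $\sS=\N$, this is statement (iv) of Theorem~\ref{th:main}.
\end{proof}

Thus, if $A$ has no eigenvalue on the unit circle, each one-parameter family of games with weights $R^{ii}+tI$ has at most one member that violates the LMI without being strictly non-monotone.

\begin{theorem}\label{th:periodic}
Let the game be strictly non-monotone. There are $\gamma>0$ and a periodic constraint family with $r_k>0$ for all $k$ such that
\begin{enumerate}[label=(\roman*)]
\item the states and controls of all feasible trajectories are uniformly bounded, and some trajectory satisfies all inequalities with a uniform positive slack;
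\item at every feasible trajectory, some player has a feasible unilateral deviation that lowers its cost by at least $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1:} We define the constraints. Take $\sS$, $w^i$, $\theta$ and $\kappa_j$ as in \eqref{eq:Ville}, and let $\kappa=\min_j\kappa_j$. Choose $T\geq2n$ such that every $w^i$ vanishes for $k\geq T$. For $\delta\in(0,1)$, choose regular loops $\tilde w^i\in\cL^i_T$ with $\|\tilde w^i-w^i\|\leq\delta$. Let $\omega^i_k$, $k\in\mathbb Z$, be the $T$-periodic extension of the controls $u^i_k(\tilde w^i)$, $0\leq k<T$. Put $\alpha^i_k=[u^i_k]_1/[\omega^i_k]_1$. For $i\in\sS$ and $j\notin\sS$, impose
\begin{subequations}\label{eq:per}
\begin{align}
&|u^i_k-\alpha^i_k\omega^i_k|_\infty\leq\delta,\quad-\delta\leq\alpha^i_k\leq2,\quad|u^j_k|_\infty\leq\delta,\label{eq:per1}\\
&|\alpha^i_k-\alpha^i_{k-1}|\leq\delta\quad\text{if }T\nmid k,\label{eq:per2}\\
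&\alpha^i_k\geq\tfrac12\alpha^i_{k-1}-\delta,\quad|A^nx_k|_\infty\leq\delta\quad\text{if }T\mid k.\label{eq:per3}
\end{align}
\end{subequations}
These constraints are periodic and have positive constant terms. Take $x_0=0$, $u^i_{-1}=\omega^i_{-1}$ and $u^j_{-1}=0$, so that $\alpha^i_{-1}=1$. By Lemma~\ref{lem:loops}(ii), each delayed loop $\tau^{tT}\tilde w^i$ has $A^nx_k=0$ whenever $T\mid k$. Hence $\sum_{t\geq0}2^{-t-1}\tau^{tT}\sum_i\tilde w^i$ satisfies \eqref{eq:per} with slack at least $\delta$.

\textbf{Step 2:} Let $z$ be feasible and put $\beta^j_t=\alpha^j_{tT}$. Below, the constants in $O(\delta)$ depend only on the game, the $w^i$ and $T$. Compare $z$ with $\sum_{t\geq0}\sum_{j\in\sS}\beta^j_t\tau^{tT}\tilde w^j$. By \eqref{eq:per1} and \eqref{eq:per2}, their controls differ by $O(\delta)$ at each stage. The difference $\epsilon_k$ of their states satisfies
\[
\epsilon_0=0,\qquad\epsilon_{k+1}=A\epsilon_k+O(\delta),\qquad|A^n\epsilon_{tT}|_\infty\leq\delta.
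\]
This gives $\epsilon_k=O(\delta)$ for $k<n$ and on each interval $tT+n\leq k<(t+1)T+n$, hence for all $k$. Since $|\beta^j_t|\leq2$ and $\tilde w^j$ vanishes for $k\geq2T$, we obtain
\begin{equation}\label{eq:blocks}
z_{tT+l}=\sum_{j\in\sS}\beta^j_tw^j_l+O(\delta),\qquad0\leq l<T.
\end{equation}
This completes the proof of (i).

\textbf{Step 3:} We construct the deviation. Since $z\in\ell^2$, we have $\alpha^i_k\to0$. Let $s\geq0$ be the least integer such that $\alpha^i_k<1$ for all $i\in\sS$ and $k\geq sT$. Then $\alpha^j_k\geq1$ for some $j\in\sS$ and some $k$ with $(s-1)T\leq k<sT$; if $s=0$, take $k=-1$. By \eqref{eq:per2} and \eqref{eq:per3}, $\beta^j_s\geq\frac12-O(\delta)$ for this $j$. Define
\begin{equation}\label{eq:h}
h^i=\sum_{t\geq s}2^{s-t}\tau^{tT}\tilde w^i\in\cH^i,\qquad i\in\sS.
\end{equation}
Adding $\lambda h^i$ to $z$, with $0\leq\lambda\leq1$, raises $\alpha^i_k$ by at most $1$ for $k\geq sT$. It relaxes the first inequality in \eqref{eq:per3} at $k=sT$. Apart from this row and the bounds on $\alpha^i_k$, it changes no row of \eqref{eq:per}. So $z+\lambda h^i$ is feasible.

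For $t\geq s$ and $0\leq l<T$, we have $h^i_{tT+l}=2^{s-t}(w^i_l+O(\delta))$. By \eqref{eq:blocks}, \eqref{eq:Ville} and $\beta^j_t\geq-\delta$,
\begin{align*}
\sum_{i\in\sS}\theta_ia_i(z,h^i)&=\sum_{t\geq s}2^{s-t}\Big(-\sum_{j\in\sS}\kappa_j\beta^j_t+O(\delta)\Big)\\
&\leq-\kappa/2+O(\delta).
\end{align*}
Fix $\delta$ so small that the right side is at most $-\kappa/4$. Then some $i$ has $a_i(z,h^i)\leq-\kappa/4$. The numbers $a_i(h^i,h^i)$ do not depend on $z$ or $s$. By \eqref{eq:expand}, one fixed small $\lambda>0$ gives a gain of at least some $\gamma>0$ independent of $z$.
\end{proof}

\begin{remark}
Every finite-horizon truncation of the game in Theorem~\ref{th:periodic} has an equilibrium, since its feasible set is nonempty, compact and convex \cite{Rosen}. The obstruction comes from the infinite horizon: whenever the players finally wind down, one of them prefers to do so more slowly.
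\end{remark}

In the next result, the players' own controls keep track of the period, so the constraints need not depend on time.

\begin{theorem}\label{th:invariant}
Let the game be strictly non-monotone. Suppose that $A$ is Schur stable, or that $\cR^1,\dots,\cR^N$ are linearly independent. Then one can append to $x_k$ the state of a Schur stable linear filter, driven by $(x_k,u_k)$ and absent from the costs, with the following property. For the enlarged state $\mathbf x_k$, there are an initial value and time-invariant constraints
\[
\bar M\mathbf x_k+\bar Nu_k+r\geq0,\qquad r\geq0,
\]
that are feasible, keep the states and controls bounded, and admit no OL-GNE.
\end{theorem}
\begin{proof}
\textbf{Step 1:} Take $\sS$, $w^i$ and $\theta$ as in \eqref{eq:Ville}. Let $p^i(\zeta)$ be the transform of the generator of $w^i$, which is a real vector polynomial. We show that the loops can be chosen so that no $[p^i]_1$ vanishes in the closed unit disk.

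After a small perturbation, no $[p^i]_1$ is identically zero. By Parseval's identity, $a_i(w^j,w^i)$ is the mean over the circle of $p^{i*}\Psi_{ij}p^j$, for a Laurent polynomial $\Psi_{ij}$ that depends only on the game and the feedbacks in \eqref{eq:gen}. Approximate these means by integrals against a probability measure $\nu$ with finite support. Choose $\nu$ symmetric under conjugation, with support avoiding $\pm1$ and the zeros of all $[p^i]_1$.

By interpolation of conjugate-symmetric logarithms, there are real polynomials $g_i$ with $\exp g_i=[p^i]_1$ on this support. Replace $[p^i]_1$ by a Taylor polynomial of $\exp g_i$ of high degree. It has no zero in the closed disk, and the $\nu$-integrals change arbitrarily little.

The Fej\'er means of $\nu$, increased by positive constants tending to zero, are positive even trigonometric polynomials that converge weakly to $\nu$. By the Fej\'er--Riesz theorem, each equals $|f|^2$ for a real polynomial $f$ with no zero in the closed disk. Multiply all $p^i$ by one such $f$, taken far along the sequence. The new numbers $a_i(w^j,w^i)$ are then arbitrarily close to the original ones, so \eqref{eq:Ville} still holds. Choose $T$ such that the new loops vanish for $k\geq T$.

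\textbf{Step 2:} We define the filter and the constraints. Let $x_0=0$, and let $x^i_k$ solve $x^i_{k+1}=Ax^i_k+B^iu^i_k$ with $x^i_0=0$. If the $\cR^i$ are independent, $x^i_k$ is a linear function of $x_k$. If $A$ is Schur stable, we include $x^i_k$ in the filter. For $i\in\sS$, put $e^i_k=u^i_k-F^ix^i_k$ and define a scalar sequence $\alpha^i$ by
\[
[p^i]_1\,\hat\alpha^i=[\hat e^i]_1.
\]
By Step 1, this is a causal and Schur stable recursion, started at zero. A separate delay line stores $\alpha^i_{k-1},\dots,\alpha^i_{k-T}$. We initialize this line with $\alpha^i_{-T}=1$ and $\alpha^i_l=0$ for $-T<l<0$.

Impose $u^j_k=0$ for $j\notin\sS$. For $i\in\sS$, impose the convolution identity $\hat e^i=p^i\hat\alpha^i$ at each stage, together with
\begin{equation}\label{eq:TI}
\tfrac12\alpha^i_{k-T}\leq\alpha^i_k\leq\min\Big\{1,\sum_{j\in\sS}\alpha^j_{k-T}\Big\}.
\end{equation}
These constraints are time-invariant and affine in $(\mathbf x_k,u_k)$, with $r\geq0$. The filter state is square-summable along every trajectory, so it does not affect admissibility.

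\textbf{Step 3:} By induction, \eqref{eq:TI} forces $\alpha^i_k=0$ unless $T\mid k$. The feasible trajectories are therefore exactly
\[
z=\sum_{t\geq0}\sum_{j\in\sS}\beta^j_t\tau^{tT}w^j,
\]
where $\beta$ is square-summable, $\beta^i_{-1}=1$, and
\[
\tfrac12\beta^i_{t-1}\leq\beta^i_t\leq\min\{1,\bar\beta_{t-1}\},\qquad\bar\beta_t:=\sum_{j\in\sS}\beta^j_t.
\]
They are uniformly bounded, and $\beta^i_t=2^{-t-1}$ gives one of them.

For any feasible $z$, the $\beta^i_t$ are positive and tend to zero. Choose $s$ such that $\bar\beta_s<\bar\beta_{s-1}$ and $\bar\beta_t\leq\frac12$ for all $t\geq s$. Define $h^i$ as in \eqref{eq:h}, with $w^i$ in place of $\tilde w^i$. Then $z+\lambda h^i$ is feasible for small $\lambda>0$. Indeed, the lower bounds and the bound $1$ are preserved, the bound $\bar\beta_{s-1}$ is slack at $t=s$, and for $t>s$ the bound $\bar\beta_{t-1}$ grows by twice as much as $\beta^i_t$. Finally,
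\[
\sum_{i\in\sS}\theta_ia_i(z,h^i)=-\sum_{t\geq s}2^{s-t}\sum_{j\in\sS}\kappa_j\beta^j_t<0.
\]
So \eqref{eq:FOC} fails for some player.
\end{proof}

\begin{remark}\label{rem:scope}
Our necessity statements concern classes of constraints. A particular family can have an equilibrium when the LMI is infeasible. Also, some entries of $r$ in Theorem~\ref{th:invariant} are zero. For constraints that are both time-invariant and strict at the origin, Remark~\ref{rem:clock} shows that the LMI is necessary for a finite price of stability when appended states are allowed. We do not claim that it is necessary for existence alone in that narrower class.
\end{remark}

\section{Illustrations}\label{sec:examples}
\subsection{A Ring of Vehicles}
Consider $N\geq3$ identical vehicles on a ring road, with indices taken modulo $N$. This is a cyclic, constant-spacing variant of the platoon in \cite{Benenati,Mohapatra}. Let $x^i_k\in\R^2$ contain the spacing error and the velocity difference between vehicle $i$ and its predecessor. With sampling period $\Delta>0$,
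\[
x^i_{k+1}=A_0x^i_k+B_0(u^{i-1}_k-u^i_k),
\]
where $A_0=\left[\begin{smallmatrix}1&\Delta\\0&1\end{smallmatrix}\right]$ and $B_0=\col{\Delta^2/2,\Delta}$. Each vehicle minimizes $J^i=\frac12\sum_k(|x^i_k|^2+|u^i_k|^2)$. We take $\Theta=I$, so that $W=2\sum_iJ^i$. All eigenvalues of $A$ equal $1$, and no single player can stabilize the system. We use no prestabilizing feedback.

Let $\varphi(\zeta)=|(I-\zeta A_0)^{-1}B_0|^2$, which tends to infinity as $\zeta\to1$. The matrices $\Pi$ and $\Phi$ are circulant. At an $N$th root of unity $\omega$, their eigenvalues are
\[
\mu=1+\varphi(1-\omega)\quad\text{and}\quad1+\psi,\qquad\psi:=\varphi|1-\omega|^2.
\]
By averaging over cyclic shifts, we may take equal weights $d_i=d$. Then \eqref{eq:freq} reduces to
\begin{equation}\label{eq:scalar}
d^2|\mu|^2\leq4\rho(1+\psi)(d\re\mu-1-\psi)
\end{equation}
for all $\zeta\in\mathbb T_A$ and all $\omega$. The right side is at most $\rho d^2(\re\mu)^2$. Taking $\omega=e^{2\pi\mathrm i/N}$ and $\varphi\to\infty$ gives $\rho\geq4/|1-\omega|^2=1/\sin^2(\pi/N)$.

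Conversely, take $d=4$ and $\rho=1/\sin^2(\pi/N)$. Since $\re\mu=1+\psi/2$ and $|\mu|^2=1+\psi+\varphi\psi$, inequality \eqref{eq:scalar} becomes
\[
4+4\psi+4\varphi\psi\leq\rho(3+4\psi+\psi^2).
\]
This holds because $\rho\geq4/3$ and $4\varphi\psi\leq\rho\psi^2$. By Theorem~\ref{th:main}, the ring has an OL-GNE under all feasible affine spacing, speed, acceleration and ramp constraints. Its worst-case price of stability is exactly
\[
\rho^\star=\frac1{\sin^2(\pi/N)},
\]
which grows like $N^2/\pi^2$.

\subsection{A Sharp Existence Threshold}
Let $N=n=3$, $m_i=1$, $x_{k+1}=u_k$ and $g\geq0$. With $x^i_k$ the $i$th entry of $x_k$ and indices taken modulo $3$, let
\[
J^i=\tfrac12\sum_k\big((x^i_k+gx^{i+1}_k)^2+(u^i_k)^2\big).
\]
Then $\Pi=2I+gC$, where $(Cu)^i=u^{i+1}$. Its principal minors are $2$, $4$ and $8+g^3$, so it is a P-matrix for every $g\geq0$. Each stage game therefore has a unique equilibrium, both without constraints and under interval bounds on the controls \cite{FP}.

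By symmetry, statement (iv) of Theorem~\ref{th:main} holds if and only if it holds with $D=I$. The symmetric part of $\Pi$ has eigenvalues $2+g$ and $2-g/2$. Thus equilibria exist under all feasible constraint families if and only if $g<4$. This bound is the secant condition for diagonal stability of cyclic matrices \cite{Arcak}.

For $g>4$, the failure can be checked by hand. Let $\omega^1=(2,-1,-1)$, $\omega^2=(-1,2,-1)$ and $\omega^3=(-1,-1,2)$. Impose the private constraints of period three
\[
(u^i_{3t},u^i_{3t+1},u^i_{3t+2})=\beta^i_t\omega^i,\qquad\tfrac12\beta^i_{t-1}\leq\beta^i_t\leq1,
\]
with $\beta^i_{-1}=1$. The derivative of $J^i$ with respect to $\beta^i_t$ is $12\beta^i_t-3g\beta^{i+1}_t$. Its sum over $i$ is $(12-3g)\sum_i\beta^i_t<0$. At any feasible trajectory, each player may add a small multiple of $2^{s-t}$ to $\beta^i_t$ for all $t\geq s$, provided $s$ is large. At least one of them gains by doing so.

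\section{Conclusion}\label{sec:conclusion}
We have shown that an infinite-horizon LQ difference game has an OL-GNE under every feasible family of time-varying affine constraints on $(x_k,u_k,u_{k-1})$ exactly when one LMI is feasible. When the state matrix has no eigenvalue on the unit circle, this is weighted strong monotonicity, so no weaker condition on the dynamics and costs can give the same guarantee. The associated semidefinite program gives the exact worst-case price of stability from rest. Two questions that we have not settled are existence in the narrower class of Remark~\ref{rem:scope}, and whether feedback equilibria admit a comparable characterization.

\end{document}
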